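# SAMPLING POLICIES OR SAMPLING ACTIONS: MINIMAX REGRET BOUNDS FOR MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

We study how fast an adaptive policy can approach the best member of a finite set Λ of stationary policies in an unknown denumerable-state Markov renewal program. One-step rewards and times are bounded. Under every stationary policy so are their expected absolute totals until a fixed state is reached, and the mean return time is bounded below. The number of transitions is unrestricted. Let $r$ be the least total size of a cover of Λ by products of action sets. Apart from logarithms, the minimax regret at time $t$ is of order at most $\sqrt{rt}+r^7$. If Λ uses at most $A$ actions in each state, it is of order at least $\min\{t,\sqrt{rt/A}\}$, again apart from logarithms. For bounded $A$ and $t\ge r^{13}$, this determines the minimax regret of every finite Λ to within logarithmic factors.

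## 1. Introduction.

A Markov renewal program has a countable set of states. When action $a$ is taken in state $i$, the process moves to a state $J$, earns a reward $R$, and uses a time $T\ge0$. The joint distribution of $(J,R,T)$ depends only on the *pair* $(i,a)$ and is unknown. Let Δ be the set of nonrandomized stationary policies, and let $\Lambda\subset\Delta$ be given. An adaptive policy observes every transition, may randomize, and may take any action. Its aim is to earn as much as the best member of Λ.

Fox and Rolph [7] achieve this in the limit by treating each member of Λ as one action of a one-state program. They point out that this wastes information, since different policies share actions. They expect that sampling actions would be faster, and they leave the general remedy open. But Λ may be small and still involve infinitely many pairs, so neither method is always the better one.

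We show that a combination of the two is nearly the best possible remedy. Cover Λ by products of action sets, treat the products as unrelated, and sample actions within each. The regret of this scheme is governed by the least total size $r$ of such a cover. Our main result is the converse: for every Λ there is a program that contains a bandit problem with about $r/A$ arms, where $A$ is the largest number of actions that Λ uses in a state. Thus, under the assumptions of Section 2, with $A$ bounded and $t\ge r^{13}$, no other way of sharing information improves the worst-case regret by more than logarithmic factors. As in [7], the assumptions bound time and reward but not the number of transitions. The converse depends on this freedom.

The closest work is that of Jia, Li, Rakhlin, Sekhari and Srebro [9] on layered finite-horizon programs. Their spanning capacity determines the sample size needed with a simulator, up to factors involving the horizon and $\log|\Lambda|$. They show that it does not do so when the process must be followed on line. The preprint [15] continues their study, and [12] shares data among policies in tree-shaped programs. Here no horizon or layering is given, and the bounds contain no factor $\log|\Lambda|$, which can be of order $r$.

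For finite programs with all policies competing, bounds free of the horizon were obtained by Li, Wang and Yang [10], by Zhang, Ji and Du [13], and, with asymptotically optimal regret, by Zhou, Zhang, Fazel and Du [14]. Our upper bound is an analog for reward per unit time. It borrows multiplicative comparison of chains from [10, 13], extra sampling of single pairs from [13], and optimism through independent batches from Cassel, Levy and Mansour [5].

## 2. The adaptive policy.

The process starts in state 1, and a *cycle* runs from one visit to state 1 to the next. Fix a known constant $H\ge2$.

ASSUMPTIONS.

1. On every transition, $|R|+T\le H$.

2. From every state and under every $\delta\in\Delta$, state 1 is next reached with probability 1, and the expected sum of $|R|+T$ until then is at most $H$.

3. Under every $\delta\in\Delta$, the expected duration of a cycle is at least $1/H$.

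The gain $g^\delta$ is the expected reward of a cycle divided by its expected duration. Put $g^*=\sup_{\delta\in\Lambda}g^\delta$, and let $R(t)$ be the reward from transitions completed by time $t$. The minimax regret is

$$\mathcal R(t)=\inf\,\sup\,\{g^*t-E R(t)\}.$$

The infimum is over adaptive policies, which may depend on Λ, $H$ and $t$. The supremum is over programs, with the given states and actions, that satisfy the assumptions.

For a nonempty $X\subset\Delta$ write $X(i)=\{\delta(i):\delta\in X\}$ and

$$f(X)=1+\sum_i\big(|X(i)|-1\big).$$

A *box* is a product $Q=\prod_iQ(i)$ of nonempty action sets, and its *size* is $f(Q)$. The *rank* of Λ is

$$r=\min\Big\{\sum_jf(Q_j):\ \text{the boxes }Q_j\text{ cover }\Lambda\Big\}.$$

Covering by single policies gives $r\le|\Lambda|$ and corresponds to sampling policies. Covering by one box gives $r\le f(\Lambda)$ and corresponds to sampling actions.

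Suppose $2\le|\Lambda|<\infty$, and put $A=\max_i|\Lambda(i)|$. We show that for $t\ge2$,

$$\mathcal R(t)\le C\big\{\sqrt{rt}\,\log(rt)+r^7\log^4(rt)\big\}, \tag{1}$$

$$\mathcal R(t)\ge c\,\min\{t,\sqrt{\kappa t}\},\qquad \kappa=\max\Big\{A,\ \frac r{A\log^3r}\Big\}. \tag{2}$$

Throughout, $C$ and $c$ denote positive constants that depend at most on $H$.

To define the policy, take a cover of total size $r$. Call $i\ne1$ *free* in $Q$ if $|Q(i)|\ge2$. At the start of each cycle we choose a box $Q$ of the cover, and we keep to it during the cycle. Watching the process only at state 1 and at the free states gives a finite *reduced program*. Its actions at state 1 are the $(Q,a)$ with $a\in Q(1)$. Its other states are the $(Q,i)$ with $i$ free in $Q$, and the actions there are those of $Q(i)$. It has at most $m=2r$ pairs, and hence at most $m$ states. Each member of Λ is represented by one of its stationary policies.

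Put

$$L=\log(mt),\quad \ell=\lceil b_2L\rceil,\quad N_0=\lceil b_3m^2L\rceil,\quad D=2mN_0,\quad W=b_4L .$$

Here $b_1,\dots,b_4$ are large constants that depend only on $H$ and are chosen in that order. If a transition of the reduced program has $|R|+T>b_1L$, we record its reward and time as zero. For the rest of this section and in the next, states, pairs and transitions are those of the reduced program with these recorded values.

A *link* is a pair together with a state to which it has been seen to lead. A new *phase* begins after each cycle in which a new link appears. At the start of a phase all pairs are marked *unprobed*. Each cycle is run as follows.

(i) Deal the observations of each pair $e$ in turn into $\ell$ piles. Let $n_e$ be the largest power of 2 such that every pile has at least $n_e$ observations. Set $n_e=1$ if there is no such power or if $e$ is unprobed.

(ii) From each pile take the first $n_e$ observations, and discard those whose destination occurs fewer than $N_0$ times among them. In particular, nothing is kept when $n_e=1$. Add $D$ fictitious observations $(J,R,T)=(1,W,0)$. In the *model*, each pile of $e$ is a separate action, whose outcome is drawn uniformly from the resulting list.

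(iii) Find the largest $x\in[-2H^2,2H^2]$ for which some stationary policy of the model has a nonnegative expected sum of $R-xT$ over a cycle. Follow such a policy $\pi$. If no such $x$ exists, follow any stationary policy.

(iv) If $\pi$ calls for an unprobed pair $e$, mark it probed and finish the cycle with a *probe* of $e$. A probe is a stationary policy that uses $e$ and minimizes the probability that the cycle ends before $e$ is used again. This probability is computed from the empirical transition frequencies at the start of the cycle, with untried pairs leading to an artificial trap.

The piles replace confidence intervals, so no variances need be estimated. The probes remove all dependence on the number of transitions.

## 3. Proof of the upper bound.

Every cycle consists of at most two stretches, in each of which a member of Δ is used. Let $Z$ be the sum of the original one-step values of $|R|+T$ over a stretch. Assumption 2 gives $P(Z>2H)\le\frac12$. By Assumption 1 and the strong Markov property, $P(Z>3Hj)\le2^{-j}$. For large $b_1$, recording zeros therefore changes the expected reward and time of a cycle by at most $1/(2Ht)$. So the largest gain $g$ of the reduced program satisfies $|g|\le2H^2$ and $g\ge g^*-C/t$.

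The reduced program is finite and all its stationary policies reach state 1. Hence expected totals until state 1 are optimized by stationary policies and satisfy the optimality equation [4]. Let $h(i)$ be the largest expected sum of $R-gT$ from $i$ until state 1. Then $|h|\le C$ and $h(1)=0$. For a transition made with $e=(i,a)$, put

$$F=R-gT+h(J)-h(i),\qquad \gamma_e=-EF,\qquad \sigma_e^2=\operatorname{Var}F .$$

Then $|F|\le CL$ and $\gamma_e\ge0$, and every state has a pair with $\gamma_e=0$.

From any state and under any stationary policy, summing until state 1,

$$E\sum(\gamma_e+\sigma_e^2)\le C. \tag{3}$$

Indeed, $E\sum\gamma_e=h(i)-E\sum(R-gT)\le C$ from every state $i$, and this implies $E(\sum\gamma_e)^2\le2C^2$. Thus the martingale sum $\sum(F+\gamma_e)=\sum(R-gT)-h(i)+\sum\gamma_e$ has a bounded second moment, which equals $E\sum\sigma_e^2$.

Let $\rho_k$ be the conditional expectation, given the earlier cycles, of $\sum\gamma_e$ over cycle $k$. It is also that of $\sum(gT-R)$, and $0\le\rho_k\le C$. Let $\nu$ index the first cycle to end after time $t$. The true cycle durations have conditional means at least $1/H$ and bounded conditional second moments, so $P(\nu>k)\le e^{Ct-ck}$. Hence $E(\nu-k_0)^+\le C$ for some integer $k_0\le Ct$. The part of cycle $\nu$ not completed by time $t$ has expected time and absolute reward at most $3H$. Since $\nu$ is a stopping time,

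$$g^*t-ER(t)\le C+E\sum_{k\le k_0}\rho_k. \tag{4}$$

Let $N_e$ be the number of uses of $e$ in the first $k_0$ cycles.

LEMMA 1. *Let two Markov chains have the same states, at most $m$ of them nonabsorbing, and transition rates that agree to within a factor $K$. Then their absorption probabilities agree to within a factor $K^{2m}$. So do their expected occupation times, if absorption is certain.*

PROOF. For an absorption probability, first make absorbing all states from which the target is inaccessible. Absorption is then certain. By the matrix tree theorem [6], each quantity is a ratio of two polynomials in the rates, with nonnegative coefficients and degree at most $m$. □

Regard the observations of each pair as an infinite independent sequence. Let $S_l(n)$ be the sum of $F+\gamma_e$ over the first $n$ observations in pile $l$ of $e$.

LEMMA 2. *With probability at least $1-C/t$, the following hold for all pairs $e$.*

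(a) *Suppose $e$ leads to $j$ with probability $p$, and let $c_n$ count the occurrences of $j$ in the first $n$ observations. In each pile and in the whole sequence, $|c_n-np|\le(np+N_0)/(4m)$ for all $n$. In the whole sequence, also $c_n\le(mt)^3np$ for all $n$.*

(b) *If $n$ is a power of 2 and $n\sigma_e^2\le(mt)^2$, then*

$$\max_l|S_l(n)|\le C(\sigma_e\sqrt{nL}+L^2),\qquad \max_lS_l(n)\ge-CL^2 .$$

(c) $\sum_e\sigma_e^2N_e\le(mt)^2$.

PROOF. For a random walk $S$ with centered steps of variance $\sigma^2$ bounded by $B$, the exponential supermartingale gives

$$P\{|S(n)|\ge\lambda n\sigma^2+y/\lambda\text{ for some }n\}\le2e^{-y},\qquad 0<\lambda\le1/B .$$

Take $y=CL$. The choice $\lambda=1/(4m)$ gives the first part of (a). The second part is the maximal inequality for the reversed martingale $c_n/n$. Taking $B=CL$ and a union over $\lambda=2^{-j}/B$, $0\le j\le CL$, gives the first part of (b).

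If $n\sigma_e^2\le B^2$, the second part of (b) follows from the first. Otherwise $ES^4\le4(ES^2)^2$, and so $P(S>0)\ge(ES^2)^2/(4ES^4)\ge1/16$. At most $CL$ powers of 2 fall in this case, and the $\ell$ piles are independent, so a large $b_2$ suffices. Part (c) follows from (3) and Markov's inequality. □

Call a cycle *good* if, for each $e$ with $n_e\ge2$, the piles satisfy the inequalities of (a) and (b) at $n=n_e$. This is determined before the cycle starts. On the event of Lemma 2, the first $k_0$ cycles are good.

LEMMA 3. *Let cycle $k$ be good, and let $u_e$ be the number of uses of $e$ in it. Then, conditionally on the earlier cycles,*

$$\rho_k\le C\,E\sum_e\min(u_e,n_e)\,\varepsilon_e,\qquad\text{where }\ \varepsilon_e=\sigma_e\sqrt{L/n_e}+LD/n_e .$$

PROOF. Run the model on an auxiliary clock, on which each entry in the list for $e$ occurs at rate $1/n_e$. Let $d(e,l)$ be $1/n_e$ times the sum of $F$ over the list from pile $l$. At most $D$ observations were discarded, and each fictitious one has $F=W-h(i)$. So for large $b_4$, part (b) gives

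$$\max_ld(e,l)\ge-\gamma_e,\qquad d(e,l)\le-\gamma_e+C\varepsilon_e\quad\text{for all }l. \tag{5}$$

When $n_e=1$ we have $d(e,l)=D(W-h(i))$, and (5) is immediate.

For a stationary policy of the model, let $\hat\mu(e)$ be the expected clock time spent with $e$ in a cycle. By telescoping, its expected sum of $R-gT$ is $\sum\hat\mu(e)d(e,l)$, where $l$ is the pile it selects. This is nonnegative if in each state we select a pair with $\gamma_e=0$ and its best pile. Hence $x\ge g$ in step (iii). Since times are nonnegative, the expected sum of $R-gT$ is then nonnegative for $\pi$ also. So for $\pi$, (5) gives

$$\sum\hat\mu(e)\gamma_e\le C\sum\hat\mu(e)\varepsilon_e. \tag{6}$$

Consider the piles that $\pi$ selects. By (a), the true probability of each kept destination is within a factor $\exp(1/m)$ of its empirical frequency. The other destinations have total probability at most $2mN_0/n_e=D/n_e$.

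Now precede each transition of the real cycle by an independent exponential clock time of mean 1. Kill this process when it moves to a destination that was not kept, and add independent killing so that the total killing rate at $e$ is $D/n_e$. Nothing is kept for an unprobed pair, so the process follows $\pi$ while it is alive. Let $\mu(e)$ be its expected clock time with $e$. This is also the expected number of transitions it makes with $e$. If killing is identified with the end of the cycle, Lemma 1 shows that $\mu$ and $\hat\mu$ agree to within a factor $\exp(2)$.

The probability of killing is $\sum\mu(e)D/n_e$, and by (3) the expected sum of $\gamma_e$ after killing is at most $C$. With (6),

$$\rho_k\le\sum\mu(e)\gamma_e+C\sum\mu(e)D/n_e\le C\sum\mu(e)\varepsilon_e .$$

Finally, at any moment the expected remaining clock time with $e$ is at most $n_e/D\le n_e$. Applying this after the $n_e$th use gives $\mu(e)\le2E\min(u_e,n_e)$. □

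LEMMA 4. *For each $e$, the expected number of distinct values of $n_e$ in the first $k_0$ cycles is at most $Cm^3L$.*

PROOF. There are at most $m^2+1$ phases. In a given phase, let $P'$ be the true transition law conditioned, pair by pair, on the known links, with untried pairs leading to the trap. A path that uses only known links is at least as likely under $P'$ as under the true law.

For a stationary policy using $e$, consider the $P'$-probability that, after a use of $e$, the cycle ends before the next use. Let $\beta$ be its minimum, and let $\beta'$ be its value for the probe of $e$. On the event of Lemma 2, the empirical frequency of each known link is within a factor $(mt)^C$ of its true probability. The known links of a tried pair therefore have total probability at least $(mt)^{-C}$, and the empirical law is within a factor $(mt)^{2C}$ of $P'$. By Lemma 1,

$$\beta'\le(mt)^{Cm}\beta .$$

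The probability that the probe ends without a new link after at most $v$ uses of $e$ is at most $v\beta'$. If $\beta'=0$, the probe almost surely ends the phase. Otherwise, except with probability $(mt)^{-2}$, it ends the phase or uses $e$ more than $(mt)^{-2}/\beta'$ times.

Under $P'$, the expected number of uses of $e$ in any of our cycles is at most $2/\beta$. So, except with probability $(mt)^{-2}$, a cycle ends the phase or uses $e$ at most $2(mt)^2/\beta$ times.

Over all pairs and the first $k_0$ cycles, these exceptions have total probability at most $C/t$. Outside them, the number of observations of $e$ grows by a factor of at most $(mt)^{Cm}$ between the end of its probe and the start of the last cycle of the phase (or of cycle $k_0$, if earlier). Thus $n_e$ takes at most $CmL$ values in each phase. In the exceptional cases it takes at most $k_0\le Ct$ values in all. □

We now sum Lemma 3 over cycles. Fix $e$ and a power $n\ge2$. A cycle with $n_e=n$ starts with between $\ell n$ and $2\ell n$ observations of $e$. So the sum of $\min(u_e,n)$ over such cycles is at most $2\ell n$, and there are none unless $\ell n\le N_e$.

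A cycle with $n_e=1$ that uses $e$ either starts with fewer than $2\ell$ observations of $e$ or contains a probe. There are at most $2\ell+2m^3$ such cycles, and $\varepsilon_e\le CLD$ in each.

Cycles that are not good contribute at most $C$ in expectation. Summing the geometric series in $\sqrt n$ and using Lemma 4,

$$E\sum_{k\le k_0}\rho_k\le CL\,E\sum_e\sigma_e\sqrt{N_e}+Cm^4L^2\ell D .$$

By (3) and the Schwarz inequality, the first term is at most $CL\sqrt{mt}$. The second is at most $Cm^7L^4$. With (4), this proves (1).

## 4. Proof of near optimality.

We first express the rank as a maximum. Call a finite $I\subset\Lambda$ *sparse* if $|X|\le f(X)$ for every nonempty $X\subset I$. The next lemma is an instance of a standard construction of matroids from submodular functions (see Edmonds [3]).

LEMMA 5. *Every maximal sparse subset of Λ has exactly $r$ members.*

PROOF. A box $Q$ contains at most $f(Q)$ members of a sparse set $I$, so $|I|\le r$.

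Call $X\subset I$ tight if $|X|=f(X)$. Single policies are tight. If $X$ and $Y$ intersect, then $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$, so the union of intersecting tight sets is tight. Thus the maximal tight sets partition $I$, and the boxes that they span have total size $|I|$.

If $I$ is maximal and $\delta\in\Lambda\setminus I$, then some nonempty $X\subset I$ has

$$|X|+1>f(X\cup\{\delta\})\ge f(X)\ge|X| .$$

So $X$ is tight and $\delta$ lies in the box it spans. The boxes therefore cover Λ, and $r\le|I|$. □

We shall also need to know that two disjoint random sets of low density are nearly independent.

LEMMA 6. *Let each element of a finite set independently be put in $U$ with probability $p_1$, in $V$ with probability $p_2$, and otherwise in neither. If $0<p_1,p_2\le p\le1/16$, and $F$ and $G$ take values in $[0,1]$, then*

$$E\,F(U)G(V)\le\{EF(U)\,EG(V)\}^{1-8p}.$$

PROOF. Let $1/q=1-8p$. It suffices to show $EFG\le\|F\|_q\|G\|_q$ for nonnegative $F$ and $G$. By successive conditioning we need only treat a set with one element.

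Normalize so that $EF=EG=1$. Let $F_1$ and $G_1$ be the values at the nonempty set, and put $a=p_1(F_1-1)$ and $b=p_2(G_1-1)$. Then

$$EFG=1-\frac{ab}{(1-p_1)(1-p_2)} .$$

If $ab\ge0$ we are done. Otherwise we may suppose $a>0>b$, so that $|b|\le p$ and $\log EFG\le2a|b|$.

Jensen's inequality gives $\log\|F\|_q\ge8p\,E(F\log F)$, and likewise for $G$. The relative entropy between Bernoulli laws with means $x$ and $y$ is at least $(x-y)^2/(2\max(x,y))$. Hence

$$E(F\log F)+E(G\log G)\ge\frac{a^2}{2(p+a)}+\frac{b^2}{2p}\ge\frac{a|b|}{4p},$$

where the last step is checked separately for $a\le p$ and $a>p$. □

Say that Λ *separates $K$ exits* if there are transition probabilities and $K$ disjoint sets of pairs, called exits, with the following properties. Under every policy, each cycle almost surely ends, and it ends exactly when an exit is used. For each exit, some member of Λ uses it with probability at least $3/4$.

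Clearly Λ separates $A$ exits: go directly to a state where Λ has $A$ actions, and let the action determine the exit. The main step is the following.

LEMMA 7. *If Λ has a sparse subset $I$ with $N\ge2$ members, then it separates at least $N/(800A\log^3N)$ exits.*

PROOF. We may suppose that this number exceeds 2. We shall scatter the states over a binary tree and give the actions random weights, as in the isolation method of [11]. Each leaf then has a best policy. We show that many different policies occur, and then turn the tree into a program.

*Random scores.* By sparseness there is a finite set $S_0$ of states, not containing 1, such that

$$|X|\le A+\sum_{s\in S_0}(|X(s)|-1)\qquad\text{for all nonempty }X\subset I. \tag{7}$$

In particular, $|S_0|\ge N/A-1$. Let $p=1/(16\log N)$, and let $k$ be the largest integer with $2^k\le N/(100A\log^3N)$.

Take a complete binary tree of depth $k$. Independently for each $s\in S_0$, place $s$ at no more than one node, choosing each node of depth $d\in\{1,\dots,k\}$ with probability $2^{-d}p$. The probability that $s$ is placed is $kp<0.1$. If $s$ is placed at depth $d$, give the actions $a\in I(s)$ independent weights $w(s,a)$, uniform on $[0,M^d]$, where $M$ is large. Let $\zeta(\delta)$, $\delta\in I$, be independent and uniform on $[0,1]$. For a leaf $v$ define

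$$\Phi_v(\delta)=\phi(\delta)+\zeta(\delta)+\sum_{s\text{ on the path to }v}w(s,\delta(s)).$$

The *winner* $\delta_v$ is the almost surely unique maximizer of $\Phi_v$ on $I$.

We choose the constants $\phi(\delta)$ to make $\delta_v$ uniformly distributed, as in [2]. The function $E\max_\delta\Phi_v(\delta)-N^{-1}\sum_\delta\phi(\delta)$ is the same for all leaves. It is unchanged when a constant is added to $\phi$, and it is at least $\max\phi-N^{-1}\sum\phi$. So it attains a minimum, where its partial derivatives $P(\delta_v=\delta)-1/N$ vanish.

*Near winners.* Fix a leaf $v$ and a depth $d\ge1$. Let $V$ be the set of states on the path to $v$ at depths $d$ or more. Put $\tau=(|S_0|+1)M^{d-1}$ and

$$Z(\delta)=\phi(\delta)+\sum_{s\in V}w(s,\delta(s)),\qquad X=\{\delta\in I:Z(\delta)\ge\max Z-\tau\}.$$

Since $0\le\Phi_v-Z\le\tau$, we have $\delta_v\in X$. We claim that for large $M$,

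$$E|X|\le17A\,2^d\log^2N. \tag{8}$$

Define $Z^s$ and $X^s$ in the same way with the state $s$ omitted, and put $q_s=|X^s(s)|$. These are independent of the placement and weights of $s$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $\phi$.

If two policies differ on $V$, the difference of their values of $Z$ has a density at most $M^{-d}$, and $\tau M^{-d}\to0$. So with probability $1-o(1)$ all members of $X$ agree on $V$. Likewise all members of $X^s$ agree on $V\setminus\{s\}$. Since $X=X^s$ when $s\notin V$, (7) gives

$$E|X|\le A+\sum_{s\in S_0}E(q_s-1)+o(1). \tag{9}$$

We bound the sum by an entropy argument related to that of Haussler [8]. Condition on the placement. Let $Y$ be the restriction to $V$ of a maximizer of $Z$. It is almost surely unique and has at most $N$ possible values. By the chain rule for entropy,

$$\sum_{s\in V}\operatorname{Ent}(Y_s\mid Y_{V\setminus\{s\}})\le\operatorname{Ent}(Y)\le\log N. \tag{10}$$

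Fix $s\in V$ and condition also on the weights of the other states. Suppose that the members of $X^s$ agree on $V\setminus\{s\}$. Consider the event that the largest weight at $s$ belongs to an action in $X^s(s)$ and exceeds every other weight at $s$ by more than $\tau$. Its probability is at least $q_s/A-o(1)$.

On this event a maximizer of $Z$ takes that action at $s$. It maximizes $Z^s$ among the policies that do so, and therefore belongs to $X^s$. Thus, given the event, $Y_{V\setminus\{s\}}$ is fixed, while by symmetry $Y_s$ is uniform on $X^s(s)$. Conditioning does not increase entropy, and $q\log q\ge q-1$. Hence, given the placement,

$$\operatorname{Ent}(Y_s\mid Y_{V\setminus\{s\}})\ge E(q_s\log q_s)/A-o(1)\ge E(q_s-1)/A-o(1).$$

Insert this in (10) and average over the placement. The event $s\in V$ has probability at least $2^{-d}p$ and is independent of $q_s$, so

$$\sum_{s\in S_0}E(q_s-1)\le16A\,2^d\log^2N+o(1).$$

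With (9), this proves (8). Fix $M$ so that (8) holds for every $d$.

*Distinct winners.* Let the paths to the leaves $u$ and $v$ first differ at depth $d$. Let $U$ be the set of all states on the path to $u$, and let $V$ and $X$ be as above. Then $U$ and $V$ are distributed as in Lemma 6. Given these two sets, $\delta_u$ and $X$ are independent, with laws depending only on $U$ and on $V$ respectively.

For $\delta\in I$ take $F=P(\delta_u=\delta\mid U)$ and $G=P(\delta\in X\mid V)$. We have $EF=1/N$, $EG\ge1/N$ and $N^{16p}=e$. Lemma 6 gives

$$P(\delta_u=\delta,\ \delta\in X)\le e\,P(\delta\in X)/N .$$

Summing over $\delta$ and using (8),

$$P(\delta_u=\delta_v)\le17e\,A\,2^d(\log^2N)/N .$$

For each $v$ there are $2^{k-d}$ such leaves $u$. So the expected number of leaves with the same winner as $v$, including $v$, is at most

$$1+17e\,k2^kA(\log^2N)/N\le2 .$$

With probability at least $1/2$, at most $4\cdot2^k$ ordered pairs of leaves have equal winners. By the Schwarz inequality, the number $K$ of distinct winners is then at least $2^k/4\ge N/(800A\log^3N)$. With probability at least $0.8$, at least $|S_0|/2\ge2^k$ states of $S_0$ are unplaced. Fix an outcome with both properties and with unique winners. Choose leaves $v_1,\dots,v_K$ with distinct winners $\delta_1,\dots,\delta_K$, and distinct unplaced states $z_1,\dots,z_K$.

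*The program.* From state 1 the process begins a *descent* from the root. It chooses each child with probability $1/2$ and visits the states at each node in a fixed order. After action $a$ in state $s$, it continues with probability $\exp\{\lambda(w(s,a)-M^k)\}$. Otherwise it begins a new descent, without visiting state 1. Here $\lambda>0$, and actions outside $I(s)$ have weight 0.

On completing the path to $v_j$, which carries $m_j$ states, the process moves to $z_j$ with probability

$$\eta\exp\{\lambda(m_jM^k-\Phi_{v_j}(\delta_j))\},$$

where $\eta>0$ is small enough to make these numbers probabilities. In all other cases it begins a new descent.

The nodes are not states, and all moves between two successive states form one transition. Since each state occupies at most one position, this defines Markov transition probabilities. The $j$th exit consists of all pairs at $z_j$, and it leads to state 1. Unused states also lead to state 1. The probability that a descent reaches an exit is bounded away from 0 whatever the actions, so every cycle ends.

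Under $\delta\in I$ the descents are independent, and each reaches $z_j$ with probability

$$2^{-k}\eta\,\exp\{-\lambda(\phi(\delta)+\zeta(\delta))\}\,\exp\{\lambda(\Phi_{v_j}(\delta)-\Phi_{v_j}(\delta_j))\}.$$

Only the last factor depends on $j$, so the exit probabilities of a cycle are proportional to it. For $\delta=\delta_i$ its exponent is zero when $j=i$ and negative otherwise. Thus for large $\lambda$, each $\delta_i$ uses the $i$th exit with probability at least $3/4$. □

The rest is the usual argument for bandits [1]. Suppose Λ separates $K\ge2$ exits. Let an exit take time 1 and pay a reward of 0 or 1. Let all other transitions have zero time and reward. Assumptions 1, 2 and 3 hold.

Put $n=\lfloor t\rfloor$ and $\epsilon=\frac1{16}\min(1,\sqrt{K/n})$. Under $P_0$ every exit has mean reward $\frac12$. Under $P_j$ the $j$th has mean $\frac12+\epsilon$ instead, so that $g^*\ge\frac12+\frac34\epsilon$.

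For any adaptive policy, let $B_j$ be the number of uses of exit $j$ in the first $n$ cycles. The relative entropy of $P_0$ with respect to $P_j$ on these cycles is at most $4\epsilon^2E_0B_j$, and $\sum_jB_j=n$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_jE_jB_j\le\frac nK+n\epsilon\sqrt{2n/K}\le0.6\,n .$$

Since $E_jR(t)=n/2+\epsilon E_jB_j$, the regret is at least $0.15\,\epsilon n$ for some $j$. Lemmas 5 and 7, with the remark preceding Lemma 7, now give (2).

A box of size $s$ has at most $2^{s-1}$ members, so a set of rank $r$ has fewer than $2^r$. Also $\kappa\ge(r/\log^3r)^{1/2}$. Hence an infinite Λ has finite subsets that separate arbitrarily many exits. We have established the following result.

THEOREM. *Under Assumptions 1, 2 and 3, the following hold for $t\ge2$.*

(i) *If $2\le|\Lambda|<\infty$, and Λ has rank $r$ and $A=\max_i|\Lambda(i)|$, then*

$$c\min\Big\{t,\ \sqrt{t\max\Big(A,\frac r{A\log^3r}\Big)}\Big\}\ \le\ \mathcal R(t)\ \le\ C\big\{\sqrt{rt}\,\log(rt)+r^7\log^4(rt)\big\}.$$

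*The policy of Section 2 attains the upper bound. For $t\ge r^{13}$, its worst-case regret is within a factor $C\sqrt A\,\log^6t$ of the minimax regret.*

(ii) *If Λ is infinite, then $\mathcal R(t)\ge ct$.*

## 5. Remarks.

By Lemma 5, the rank and a best cover can be found greedily. Add policies to a sparse set until no more can be added, and take the boxes spanned by its maximal tight subsets. We make no claim that the adaptive policy is computationally efficient.

The lower bound does not rely on Λ being a poor set of policies. As $\lambda\to\infty$ in Lemma 7, the best member of Λ comes arbitrarily close to being optimal among all policies. The bound also holds when the transition probabilities are known. It does rely on very many instantaneous transitions, whose expected number per cycle is bounded in terms of Λ but does not grow with $t$. If the number of transitions per cycle is known to be small, or if the dynamics have a known special form, smaller regret may be possible.

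Our assumptions differ from those of [7] in two ways that matter for the upper bound. We bound one-step rewards and times instead of assuming finite variances. We also impose the conditions on all of Δ, although the proof uses them only on the boxes of the cover.

Two gaps remain. We have not determined the minimax regret for $t<r^{13}$. Nor do we know whether the factor $A$ can be removed from Lemma 7. When $A$ is not bounded, the theorem places the effective number of arms only between about $\sqrt r$ and $r$.

## 6. Examples.

A list of policies is sparse if each uses a pair not used by any of its predecessors. This often gives the rank at once. In each example, the worst case is over all programs satisfying the assumptions.

(i) *Control limits.* Replace an item, or switch on a server, when the state reaches one of $n$ levels. Listed by level, the policies are sparse, so $r=|\Lambda|=n$. Treating them as unrelated arms is nearly minimax, although neighboring policies differ in only one state.

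(ii) *Monotone service rates.* There are $n$ ordered states and $A$ ordered actions, and Λ consists of the $\binom{n+A-1}{A-1}$ nondecreasing policies. Passing from the lowest policy to the highest by unit changes gives a sparse list of length $1+n(A-1)$. This is the size of the box of all policies, so it is the rank. For fixed $A$, sampling actions is nearly minimax, and restricting the comparison to monotone policies saves at most logarithmic factors.

(iii) *Priority rules with idling.* Take $n$ rules that differ pairwise in infinitely many states. Allow each to be modified by idling in any subset of $n$ specified states where it would otherwise serve. Sampling policies means treating $n2^n$ arms, and sampling actions means treating infinitely many pairs. No box of finite size contains modifications of two different rules, so $r=n(n+1)$. With boundedly many actions and $t\ge r^{13}$, the minimax regret is $n\sqrt t$ up to logarithmic factors.

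## REFERENCES

[1] AUER, P., CESA-BIANCHI, N., FREUND, Y. and SCHAPIRE, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32** 48–77.

[2] AURENHAMMER, F., HOFFMANN, F. and ARONOV, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** 61–76.

[3] EDMONDS, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* 69–87. Gordon and Breach, New York.

[4] BERTSEKAS, D. P. and TSITSIKLIS, J. N. (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.* **16** 580–595.

[5] CASSEL, A., LEVY, O. and MANSOUR, Y. (2025). Batch ensemble for variance dependent regret in stochastic bandits. *Proc. AAAI Conf. Artificial Intelligence* **39**.

[6] CHAIKEN, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* **3** 319–329.

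[7] FOX, B. L. and ROLPH, J. E. (1973). Adaptive policies for Markov renewal programs. *Ann. Statist.* **1** 334–341.

[8] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[9] JIA, Z., LI, G., RAKHLIN, A., SEKHARI, A. and SREBRO, N. (2023). When is agnostic reinforcement learning statistically tractable? *Adv. Neural Inf. Process. Syst.* **36**. arXiv:2310.06113.

[10] LI, Y., WANG, R. and YANG, L. F. (2021). Settling the horizon-dependence of sample complexity in reinforcement learning. *Proc. 62nd IEEE Symp. Foundations of Computer Science*.

[11] MULMULEY, K., VAZIRANI, U. V. and VAZIRANI, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7** 105–113.

[12] SHAH, A., ANANDANARAYANAN, R., MOHARIR, S. and KALYANAKRISHNAN, S. (2026). On-line learning in tree MDPs by treating policies as bandit arms. arXiv:2605.04979.

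[13] ZHANG, Z., JI, X. and DU, S. S. (2022). Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *Proc. 35th Conf. Learning Theory*.

[14] ZHOU, R., ZHANG, Z., FAZEL, M. and DU, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

[15] *When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity* (2026). Preprint, arXiv:2612.24588.
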